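\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Opt}{{\tt Opt}}
\newcommand{\CR}{{\tt CR}}
\newcommand{\Alm}{{\cal A}_{\rm alm}}
\newcommand{\dom}{{\tt dom}({\cal G})}
\newcommand{\cds}{{\tt cds}({\cal G})}

\begin{document}

\title{Randomized Online Algorithms for Information Aggregation from Distributed Sources with Overhearing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source that postpones its reports sends fewer messages but delivers older information. We study this trade-off for $N$ systems that observe correlated events, when each event must be reported by $K$ of its observers and no system knows the latency penalties of the others. For $K=1$ and systems that all overhear one another, Chau, Khonji and Aftab gave a deterministic competitive ratio of order $\sqrt N$. Their bound holds when every system observes every event. In that case we obtain, by randomization, the ratio $1+\alpha$ for all $N$ and $K$, where $\alpha$ is the ratio of the largest to the smallest message cost. For $K=1$ this constant is optimal as $N\to\infty$. For arbitrary observations with at most $P\ge2$ distinct sets of observers, where the earlier algorithm can have ratio $\Omega(N)$, we obtain $O(\alpha\log P\log(2N/\log P))$ for every $K$. We prove a matching lower bound for $K=\alpha=1$ and $\log^4N\le P\le2^N$. The results assume an oblivious adversary, instantaneous collision-free overhearing, and continuous latency penalties that grow without bound.
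\end{abstract}

\begin{IEEEkeywords}
Randomized online algorithms, competitive analysis, distributed algorithms, TCP acknowledgement, set cover with delay
\end{IEEEkeywords}

\section{Introduction}

One message can report many events, so a source saves energy and bandwidth by waiting before it transmits. Meanwhile its information ages. For a single source, choosing when to transmit is the dynamic TCP ACK problem \cite{DGS}. Chau, Khonji and Aftab \cite{CKA} introduced a version with $N$ sources, called $K$-DIA, in which any $K$ observers of an event may report it. Their applications include the following.
\begin{itemize}
\item {\em In-situ Sensing}: An event is detected by the sensors around it, and the base station needs only a few of their readings.
\item {\em Anycast ACKs}: A packet reaches some of the receivers, and any one of these can acknowledge it.
\end{itemize}

Their central result concerns systems that overhear each other's reports. For $K=1$ and equal message costs, it gives a deterministic threshold algorithm with competitive ratio $\sqrt N+1$, against a deterministic lower bound of $\sqrt N/4$. To improve on it we separate two difficulties.
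\begin{itemize}
\item {\em Unknown Latency:} A system sees only its own share of the latency penalty. This is the only difficulty under {\em common observations}, where each system observes each event, with an arbitrary positive weight.
\item {\em Unknown Observers:} In general, a system also does not know who else has observed an event. The systems must then find a small cover without seeing the set system. The analysis in \cite{CKA} does not address this, and its bound fails for arbitrary observations (Example~\ref{ex}).
\end{itemize}

We give one randomized algorithm for both. Let $\alpha$ be the ratio of the largest to the smallest message cost. For continuous unbounded penalties, instantaneous overhearing and an oblivious adversary, we prove the following.
\begin{enumerate}
\item Under common observations the ratio is at most $1+\alpha$, for all $N$ and $K$. With equal costs, $\sqrt N+1$ thus becomes $2$. For $K=1$, no smaller constant holds for all $N$.
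\item If the input has at most $P\ge2$ distinct sets of observers, the ratio is $O(\alpha\log P\log(2N/\log P))$, whatever $K$ and the number of events. For $K=\alpha=1$ and $\log^4N\le P\le2^N$, this order is optimal. In particular, for $P=N^{\Theta(1)}$ the optimal ratio is then $\Theta(\log^2N)$.
\item If overhearing is limited to a connected graph with domination number $\dom$, then under common observations and for constant $\alpha$, a variant of the algorithm has the optimal order $\Theta(1+\dom/K)$.
\end{enumerate}

{\bf Outline:} Sec.~\ref{sec:rel} reviews earlier work and Sec.~\ref{sec:model} defines the model. Secs.~\ref{sec:full} and \ref{sec:net} give the algorithms and their analysis. Sec.~\ref{sec:lb} states the lower bounds, which are proved in the Appendix. We write $\log$ for $\log_2$.

\section{Related Work}\label{sec:rel}

\subsection{Dynamic TCP Acknowledgement}
With one source, the optimal ratio is $2$ for deterministic algorithms \cite{DGS} and $e/(e-1)$ for randomized ones \cite{KKR,Seiden}. More general delay costs are treated in \cite{BPU}. Acting with probability proportional to an incurred cost is a familiar device, as in online facility location \cite{Mey} and the exponential timers of \cite{EKW}. Its advantage here is that the rates of independent Poisson clocks add up without communication. The same fact is used to compute sums in networks \cite{MS}.

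\subsection{Information Aggregation}
Distributed aggregation along a tree is studied in \cite{KNR,BKV,PSW}. There every node's information must reach the root, so there is no choice of reporter. The closest work to ours is \cite{CKA}, whose model we use. It mentions a companion paper on randomized algorithms for a different, LP-based formulation, without stating its bounds. We have not been able to consult that paper, and we know of no later improvement of \cite{CKA}.

\subsection{Online Set Cover}
For $K=1$, a centralized version of our problem is set cover with delay, with systems as sets and sets of observers as elements. Azar et al.\ \cite{ACKT} gave a randomized algorithm for it with ratio $O(\log N\log P)$ in our notation. It rounds a fractional solution whose update needs the total delay and total fractional coverage of each request. No system in our model knows either quantity. We borrow the exponential growth of purchase probabilities from that work and from online set cover \cite{AAABN} and multicover \cite{BD}. The new points are to drive this growth by overheard messages alone, and to stop it so that the ratio does not depend on $K$.

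Our main lower bound uses two known ideas: complementary sets hidden among random sets \cite{Nisan}, and amplification through nested random candidate sets \cite{Korman,Levin}. In \cite{Korman,Levin} the deeper levels are hidden because they arrive later. In our construction they arrive together and are hidden by their low frequency.

\section{Problem Formulation}\label{sec:model}

\subsection{Main Components}
\begin{itemize}
\item {\bf Systems}: The systems form the set ${\cal N}=\{1,\dots,N\}$.
\item {\bf Events}: Finitely many events $j$ arrive at distinct times ${\tt t}^j$. System $i$ measures a weight $w_i^j\ge0$. The {\em observer set} $A^j=\{i:w_i^j>0\}$ has at least $K$ members. We write $P\le2^N$ for an upper bound on the number of distinct observer sets in the input. Observations are {\em common} if $A^j={\cal N}$ for all $j$.
\item {\bf Reports}: A message can report any events that its sender has observed so far. Event $j$ is {\em complete} at the time $\gamma^j$ when $K$ distinct observers have reported it. From its arrival until then it is {\em open}.
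\end{itemize}

\subsection{Problem Definition}
The objective in \cite{CKA} gives weight $\rho\in(0,1)$ to message costs, which lie in $[{\cal C}_{\min},{\cal C}_{\max}]$, and weight $1-\rho$ to latency. We divide it by $\rho\,{\cal C}_{\min}$. Each message then costs between $1$ and $\alpha={\cal C}_{\max}/{\cal C}_{\min}$, and $K$-DIA asks to minimize
\[
(\text{total cost of messages})+\sum_j\ell^j(\gamma^j),\qquad \ell^j=\sum_{i\in A^j}\ell_i^j .
\]
Here $\ell_i^j$ is the scaled latency penalty of event $j$ at system $i$. We assume that it is continuous and non-decreasing, that $\ell_i^j({\tt t}^j)=0$, and that $\ell^j(t)\to\infty$ as $t\to\infty$. Latency is {\em linear} if, in a suitable unit of time, $\ell_i^j(t)=w_i^j(t-{\tt t}^j)$.

\subsection{Distributed Algorithms and Intercommunication}
A system knows $N$, $K$, its own past measurements and penalties, and the messages it has heard. Events are identified by their arrival times. Every message is paid for, even if it reports nothing new.

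Under {\em full intercommunication}, each message is heard at once by all systems. As in \cite{CKA}, the channel is collision-free, so messages sent at the same instant are ordered. Formally, each system proposes a time, a real-valued rank and a content for its next message. The proposal with the lexicographically smallest (time, rank, index) is transmitted, and all systems may then revise theirs. This covers both the priority and the random access mechanisms of \cite{CKA}. Under {\em partial intercommunication}, a message is heard only by the sender's neighbors in a known graph ${\cal G}$. All messages reach the base station.

\subsection{Competitive Analysis and Competitive Ratio}
Let $\Opt(\sigma)$ be the centralized offline optimum on input $\sigma$. The competitive ratio of ${\cal A}$ on a class of inputs is
\[
\CR({\cal A})=\sup_\sigma \frac{\E[{\tt Cost}({\cal A}[\sigma])]}{\Opt(\sigma)} .
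\]
The input does not depend on the random choices, and as in \cite{CKA} there is no additive constant. Our algorithms use private randomness. Our lower bounds allow shared randomness, messages of any length and unlimited computation. Table~\ref{tab} lists the results.

\begin{table*}[t]\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|c|c}
\hline\hline
Intercommunication, observations & Threshold algorithm \cite{CKA} & This paper & Randomized lower bound\\ \hline
Full, common & $\sqrt N+1$ & $2$ & $2-o(1)$\\
Full, at most $P$ observer sets & $\Omega(N)$ for $P\ge N-1$ (Example~\ref{ex}) & $O(\log P\log\frac{2N}{\log P})$ & same order if $P\ge\log^4N$\\
Connected graph, common & $O({\tt x}+\sqrt N)$, where ${\tt x}\ge\dom$ & $3\,\dom$ & $\dom$\\
\hline\hline
\end{tabular}
\caption{Competitive ratios for $K=\alpha=1$. Theorems~\ref{thm:common}--\ref{thm:net} give our upper bounds for all $K$ and $\alpha$.}\label{tab}
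\end{table*}

\begin{example}\label{ex}
Let $K=\alpha=1$, with linear latency. Events $1,\dots,N-1$ arrive within time $\epsilon$. Event $j$ has weight $1$ at system $j$, weight $\epsilon$ at system $N$, and no other observer. One message from system $N$ completes all events, so $\Opt\to1$ as $\epsilon\to0$. The algorithm of \cite{CKA} transmits when a system's own pending penalty reaches a fixed threshold. For small $\epsilon$, each system $j<N$ therefore sends its own message, and the ratio is at least $N-1$. The proof of \cite[Theorem~3]{CKA} takes one online report to clear all remaining events of an offline report, which is valid under common observations.
\end{example}

\section{Full Intercommunication}\label{sec:full}

The {\em deficit} of an open event is $K$ minus the number of systems that have reported it. An event is {\em pending at} $i$ if it is open, $i$ observes it, and $i$ has not reported it. A system {\em flushes} by reporting all its pending events in one message. If it has none, a flush sends nothing.

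Algorithm~\ref{alg} transmits only in {\em rounds}, each of which takes place at one instant. Poisson clocks decide when a round starts. A lottery decides who reports, and it favors systems that have recently been involved in many rounds.

\begin{algorithm}[h]
\caption{$\Alm[h]$, with parameter $1\le h\le N$}\label{alg}
For each event $j$ that it observes, system $i$ runs an independent Poisson clock with $\ell_i^j(t)$ expected ticks in $({\tt t}^j,t]$. If it ticks while $j$ is open with deficit $\kappa$, then with probability $1/\kappa$ the system starts the following round. Let $U$ be the set of systems at which $j$ is pending just before the round.
\begin{enumerate}
\item {\em Alarm.} The system sends a message that names $j$ and reports all its pending events.
\item {\em Lottery.} The members of $U$ take turns in uniformly random order, until $\kappa$ lottery messages have been sent or all have had a turn. In its turn, system $u$ makes a {\em play}: it flushes with probability
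\[
q_u=\min\{1,\ h/N+X_u(j)\},
\]
where $X_u(j)$ is the sum of the probabilities of all its earlier plays since time ${\tt t}^j$.
\item {\em Completion.} While $j$ is open, the systems at which it is pending flush in order of index.
\end{enumerate}
\end{algorithm}

All decisions are local. An observer learns deficits by overhearing, and knows whether it belongs to $U$. The random order comes from independent random ranks. Lottery messages carry their ranks, so a silent system can tell whether its turn came before the lottery stopped.

Every message in steps 2 and 3 lowers the deficit of $j$ while $j$ is open. Hence a round completes $j$ and has at most $1+\kappa\le2\kappa$ messages. By continuity, almost surely no tick coincides with another tick or with any given time.

We fix an input and use the following notation. The alarms are numbered $k=1,\dots,T$. Alarm $k$ occurs at time $a_k$, for event $j_k$ with deficit $\kappa_k$. Put $V=\sum_k\kappa_k$. Each event causes at most one alarm, so $V$ is bounded, and $T\le V$.

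Let an optimal schedule have $n^*$ messages and latency ${\cal L}^*$, so that $\Opt\ge n^*+{\cal L}^*$. Order its messages by time, breaking ties in a fixed way. Let $O^j$ consist of the first $K$ distinct observers of $j$ that transmit in it at or after ${\tt t}^j$, and let $\theta^j$ be the time at which the last of them first does so. Then $\sum_j\ell^j(\theta^j)\le{\cal L}^*$. Alarm $k$ is {\em early} if $a_k\le\theta^{j_k}$, and {\em late} otherwise.

\begin{lemma}\label{lem:clock}
Almost surely every event is completed. The expected latency of $\Alm[h]$ equals $\E V$, and $\E\sum_{k\text{ early}}\kappa_k\le{\cal L}^*$.
\end{lemma}
\begin{IEEEproof}
Fix $j$ and a time $b\in[{\tt t}^j,\infty]$. The clocks of $j$ together form a Poisson process with mean function $\ell^j$. A tick that finds $j$ open with deficit $\kappa$ adds $\kappa$ to $V$ with probability $1/\kappa$, so it adds $1$ in conditional expectation. Optional stopping and monotone convergence give
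\[
\E\sum_{k:\ j_k=j,\ a_k\le b}\kappa_k=\E\,\ell^j(\min\{b,\gamma^j\}).
\]
The left side is at most $K$ and $\ell^j$ is unbounded, so $\gamma^j<\infty$ almost surely. Sum over $j$, once with $b=\infty$ and once with $b=\theta^j$.
\end{IEEEproof}

\subsection{Common Observations}

\begin{theorem}\label{thm:common}
For $K$-DIA with full intercommunication and common observations, $\CR(\Alm[h])\le1+\alpha$ for all $N$, $K$ and $h$.
\end{theorem}
\begin{IEEEproof}
Suppose that no open event has been reported when a round starts. Then each message of the round comes from a new system and reports all open events. After $K$ messages nothing is pending. By induction, every round has $\kappa_k=K$, has exactly $K$ messages, and leaves no event open. The message cost is therefore at most $\alpha V$.

Let alarm $k$ be late, and put $a_0=-\infty$. Then $a_{k-1}<{\tt t}^{j_k}\le\theta^{j_k}<a_k$, so the optimal schedule has at least $K$ messages in $(a_{k-1},a_k)$. These intervals are disjoint, so $\sum_{k\text{ late}}\kappa_k\le n^*$. By Lemma~\ref{lem:clock},
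\begin{equation}\label{eq:V}
\E V\le{\cal L}^*+n^*\le\Opt,
\end{equation}
and the expected total cost is at most $(1+\alpha)\E V$.
\end{IEEEproof}

{\bf Remark:} For $K=1$ and common observations, a round consists of the alarm alone. Each system simply transmits at a rate equal to the growth rate of its pending penalty.

\subsection{Arbitrary Observations}

\begin{theorem}\label{thm:main}
For $K$-DIA with full intercommunication and at most $P$ observer sets,
\[
\CR(\Alm[h])\le(1+2\alpha)(2BD+1),
\]
where $B=h+2+2\ln(2P)$ and $D=1+\lceil\log(N/h)\rceil$. For $P\ge2$, the choice $h=\log P$ gives the ratio $O(\alpha\log P\log(2N/\log P))$. The choice $h=1$ needs no knowledge of $P$ and gives $O(\alpha\log(2P)\log(2N))$.
\end{theorem}
\begin{IEEEproof}
Call a play {\em useful} if it is made by a member of $O^{j_k}$ in the round of a late alarm $k$. We show that there are few useful plays, and that a late alarm usually produces them in proportion to its deficit.

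{\bf Step 1}: {\em There are at most $Dn^*$ useful plays.} Charge a useful play of system $i$ in a round for event $j$ to the first optimal message of $i$ at or after ${\tt t}^j$. Consider the plays charged to one message, sent by $i$ at time $s$. They all occur after $s$, in rounds for events that arrived by time $s$. So the sum $X_i(j)$ used in each of them includes the probabilities of all the preceding ones. By induction, the $r$-th has probability at least $\min\{1,2^{r-1}h/N\}$. The $D$-th therefore makes $i$ flush. After that, no event that arrived by time $s$ is pending at $i$, and no further play is charged to this message.

{\bf Step 2}: {\em Controlling unsuccessful plays.} For an event $j$, consider the plays, in any rounds, made by systems outside $O^j$ at which $j$ is pending at that moment. Let $H^j$ be the running sum of their probabilities, and let $f^j$ count those that led to a flush. Put
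\[
Z^j=\exp(H^j/2-f^j).
\]
A play with probability $q$ multiplies $Z^j$ by a factor of conditional mean $e^{q/2}(1-q(1-1/e))\le1$. So $Z^j$ is a non-negative supermartingale that starts at $1$. Let $Z_k$ be the value of $Z^{j_k}$ just before alarm $k$.

Put two events with ${\tt t}^j<{\tt t}^{j'}$ in the same class if $A^j=A^{j'}$ and $[{\tt t}^j,{\tt t}^{j'})$ contains neither an alarm nor an optimal message. No event arrives after the last optimal message, so there are at most $P(T+n^*)$ classes. Events in one class have the same set $O^j$ and are reported by the same messages of the algorithm. Hence they have the same $Z^j$, and together they cause at most one alarm.

Whether $j$ is the first event of its class is determined at time ${\tt t}^j$. Given that it is, optional stopping bounds the expected contribution of its class to $\sum_kZ_k$ by $1$. Thus $\E\sum_kZ_k\le P(\E T+n^*)$. Call alarm $k$ {\em bad} if $Z_k>2P\kappa_k$, and {\em good} otherwise. Then
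\begin{equation}\label{eq:bad}
\E\sum_{k\text{ bad}}\kappa_k\le\frac1{2P}\,\E\sum_kZ_k\le\frac{\E V+n^*}2 .
\end{equation}

{\bf Step 3}: {\em A good late alarm with deficit $\kappa$ yields at least $\kappa/B$ useful plays in conditional expectation.} Let $j$ be its event, evaluate all quantities just before the alarm, and put $g=|U\cap O^j|$. Of the $K-\kappa$ systems that have reported $j$, exactly $K-g$ lie in $O^j$. So $g-\kappa$ lie outside it, which gives $g\ge\kappa$ and $f^j\le g-\kappa$. Since the alarm is good and $\ln\kappa\le\kappa-1$,
\[
H^j\le2f^j+2\ln(2P\kappa)\le2g-2+2\ln(2P).
\]
Event $j$ has been pending at each $u\in U\setminus O^j$ ever since it arrived. Hence $\sum_{u\in U\setminus O^j}X_u(j)\le H^j$, and $Q=\sum_{u\in U}q_u\le g+h+H^j$. As $g\ge1$ and $h-2+2\ln(2P)>0$,
\begin{equation}\label{eq:Q}
Q+\kappa\le4g+h-2+2\ln(2P)\le gB .
\end{equation}

The probabilities $q_u$ are fixed before the lottery, so we may toss all its coins in advance. Fix $i\in U\cap O^j$, and let $W$ count the other members of $U$ whose coins say flush. Then $\E W\le Q$. System $i$ gets a turn whenever fewer than $\kappa$ of these members precede it. Given $W$, this has probability
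\[
\min\Big\{1,\frac\kappa{W+1}\Big\}\ge\frac\kappa{W+\kappa}.
\]
By Jensen's inequality and (\ref{eq:Q}), $i$ plays with probability at least $\kappa/(Q+\kappa)\ge\kappa/(gB)$. Summing over the $g$ choices of $i$ proves the claim.

{\bf Step 4}: {\em Summation.} By Steps 1 and 3, the good late alarms contribute at most $BDn^*$ to $\E V$. With Lemma~\ref{lem:clock} and (\ref{eq:bad}),
\[
\E V\le{\cal L}^*+BDn^*+\tfrac12(\E V+n^*).
\]
So $\E V\le2{\cal L}^*+(2BD+1)n^*\le(2BD+1)\Opt$. The algorithm sends at most $2V$ messages, and its expected latency is $\E V$.
\end{IEEEproof}

{\bf Remark:} Suppose that sensors are fixed points in the plane, and that each event is observed by the sensors in some disk. Disks cut out $O(N^3)$ subsets of $N$ points. Hence $\Alm[1]$ has ratio $O(\alpha\log^2N)$ over any time horizon, without knowing the positions of the sensors.

\section{Partial Intercommunication}\label{sec:net}

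Let ${\cal G}$ be connected and let observations be common. Write $\dom$ and $\cds$ for the minimum sizes of a dominating set and of a connected dominating set. It is known that $\cds\le3\,\dom-2$ \cite{DM}.

For each system $i$, fix a set $F_i$ with $K\le|F_i|\le\max\{K,\cds+1\}$ that contains $i$ and a minimum connected dominating set. Then $F_i$ is itself connected and dominating. Algorithm $\Alm^{\rm net}$ raises alarms as in Algorithm~\ref{alg}, but replaces steps 2 and 3 by relaying. After an alarm from $i$, every other member of $F_i$ flushes as soon as it hears a message of the round. All these messages name $i$.

\begin{theorem}\label{thm:net}
For $K$-DIA with common observations on a connected graph ${\cal G}$,
\[
\CR(\Alm^{\rm net})\le1+\alpha\max\Big\{1,\frac{\cds+1}K\Big\},
\]
where a relay transmits even if it has nothing pending.
\end{theorem}
\begin{IEEEproof}
A round started by $i$ has $|F_i|\ge K$ messages from distinct systems, and completes all open events. Every system sends or hears one of these messages. So between rounds each system knows that the open events are those that arrived since the last round, and that each has deficit $K$. The proofs of Lemma~\ref{lem:clock} and (\ref{eq:V}) apply unchanged, with $V=KT$. The message cost is at most $\alpha\max\{K,\cds+1\}\,V/K$.
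\end{IEEEproof}

{\bf Remark:} The bound stated in \cite[Theorem~5]{CKA} has order $\alpha{\tt x}/K+\sqrt{\alpha N/K}$. Its parameter ${\tt x}$ is the size of a particular dominating set, so ${\tt x}\ge\dom$. On connected graphs, Theorem~\ref{thm:net} thus replaces the square-root term by $O(\alpha)$.

\section{Lower Bounds of Competitive Ratios}\label{sec:lb}

The first bound holds already for anycast ACKs.

\begin{theorem}\label{thm:lb}
There is a constant $c_0>0$ such that the following holds for all sufficiently large $N$ and all $P$ with $\log^4N\le P\le2^N$. Consider $1$-DIA with full intercommunication, unit message costs, linear latency, weights in $\{0,1\}$ and at most $P$ observer sets. Every randomized distributed algorithm has competitive ratio at least $c_0\log P\log(2N/\log P)$.
\end{theorem}

\begin{theorem}\label{thm:lbc}
Consider common observations and linear latency.
\begin{enumerate}
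\item[(a)] Let $K=1$, with full intercommunication. Let one system pay $1$ per message and the others pay $\alpha$. For fixed $\alpha$ and $N\to\infty$, every randomized algorithm has ratio at least $1+\alpha-o(1)$.
\item[(b)] Let $K=\alpha=1$, with full intercommunication. Every deterministic algorithm has ratio at least $\sqrt N+1$.
\item[(c)] Let $\alpha=1$. On any graph ${\cal G}$, every randomized algorithm has ratio at least $\dom/K$.
\end{enumerate}
\end{theorem}

{\bf Remark:} Theorem~\ref{thm:lb} with $P=2^N$ gives $\Omega(N)$, so no algorithm achieves $O(\sqrt N)$ for unrestricted observations. Its inputs have very many events, and it is tight in terms of $P$, not of the number of events. Theorem~\ref{thm:lbc}(b) raises the bound $\sqrt N/4$ of \cite{CKA} to the exact value, and shows that Theorem~\ref{thm:common} needs randomization.

\section{Conclusion}

With full intercommunication, privately known latency penalties cost a randomized algorithm only a constant factor for fixed $\alpha$. Privately known observations cost a factor of order $\log P\log(2N/\log P)$ in the setting of Theorem~\ref{thm:lb}. We have not determined the best dependence on $\alpha$ and $K$ for arbitrary observations, nor treated arbitrary observations under partial intercommunication.

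\appendix[Proofs]

\subsection{Proof of Theorem~\ref{thm:lb}}

We construct a distribution of inputs with $\Opt\le3$ on which every deterministic algorithm has large expected cost. This suffices, by conditioning on the shared random seed. We first study inputs without a planted solution, and plant one at the end.

{\bf Step 1}: {\em The input.} Let $d=\lfloor(\log P)/12\rfloor$, and let $R\ge1$ be the largest integer with $12Rd\cdot8^{R-1}\le N$. Maximality and $R+1\le2^R$ give $16^R\log P>N$. Hence
\begin{equation}\label{eq:R}
\tfrac15\log(2N/\log P)\le R\le\log N\le P^{1/4}.
\end{equation}
Put $m=\lfloor P/R\rfloor$, $M=\lfloor Rd/2\rfloor$ and $\zeta=2^{d+2}\exp(-m2^{-d-2})$. We have $m2^{-d-2}\ge P^{2/3}/8$, whereas $(Rd+1)\ln N=O(P^{1/2}\log P)$. So for large $N$,
\begin{equation}\label{eq:zeta}
N^{Rd+1}\sqrt\zeta\le1/200 .
\end{equation}

Choose a chain $C_1\supset\dots\supset C_R$ of sets of systems with $|C_v|=12Rd\cdot8^{R-v}$. The set $C_1$ is fixed, and $C_{v+1}$ is a uniformly random subset of $C_v$ of the required size. A {\em label} is a pair $(v,r)$ with $1\le v\le R$ and $1\le r\le m$, and $v$ is its {\em level}. The {\em row} $y_i$ of system $i$ is a function on labels. Its entry $y_i(v,r)$ is an independent fair bit if $i\in C_v$, and is $0$ otherwise.

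For a large integer $z$, let $n_v=z^{3^{R-v}}$ and $n=\sum_vn_v$. Each slot $e=1,\dots,n$ independently receives a label $\lambda_e$, equal to $(v,r)$ with probability $n_v/(nm)$. Slot $e$ is an event at time $e/(Nn^2)$ with weights $y_i(\lambda_e)$, and is omitted if all these are $0$. The input of system $i$ is thus $x_i=y_i\circ\lambda\in\{0,1\}^n$. There are at most $Rm\le P$ observer sets.

In this proof, $o(1)$ refers to $z\to\infty$ with $N$ and $P$ fixed, and is uniform over algorithms. Put $n_{>v}=\sum_{u>v}n_u\le Rn_v^{1/3}$. We use the following estimate twice.

\smallskip
($*$) {\em Let $\mu$ and $\nu$ be distributions on a finite set that differ only in how a mass $n_{>v}/n$ is placed on points to which both give mass at least $n_v/(nm)$. Then their $n$-fold products have total variation distance $o(1)$.}
\smallskip

Indeed, $n\,{\rm KL}(\mu\|\nu)\le n\sum(\mu-\nu)^2/\nu\le2m\,n_{>v}^2/n_v=o(1)$, and Pinsker's inequality applies.

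{\bf Step 2}: {\em Deeper levels are hidden.} Fix a deterministic algorithm. For a sequence $s$ of systems, let $\pi(s)$ be the probability, given the chain, that the sequence of senders begins with $s$. Let $\pi_v(s)$ be the same probability when each slot of level above $v$ is instead given an independent uniform label of level $v$. Note that $\pi_v(s)$ depends on the chain only through $C_1,\dots,C_v$.

\begin{lemma}\label{lem:mask}
Fix the chain and $v<R$. If the set $S$ of systems in $s$ has $|S\cap C_v|\le d$, then $|\pi(s)-\pi_v(s)|\le2N\sqrt\zeta+o(1)$.
\end{lemma}
\begin{IEEEproof}
Write $x_S=(x_i)_{i\in S}$ and $y_S=(y_i)_{i\in S}$. The indicator that the senders begin with $s$ has the form
\[
F(x_S)\prod_{i\notin S}G_i(x_i,x_S).
\]
Here $F=1$ if the systems of $S$, run alone, begin with the senders $s$, and $G_i=1$ if $i$ would pre-empt none of those $|s|$ messages. Given $\lambda$ and $y_S$, the other rows are independent. So
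\[
\pi(s)=\E\Big[F(x_S)\prod_{i\notin S}p_i(\lambda)\Big],\quad p_i(\lambda)=\E_{y_i}G_i(y_i\circ\lambda,x_S).
\]

Call a family of rows {\em rich} if its rows jointly take every combination of values on the labels of level $v$. By a union bound, a family of at most $d+2$ independent rows of members of $C_v$ fails to be rich with probability at most $\zeta$.

Let ${\cal R}$ be the event that the rows of $S\cap C_v$ are rich. On ${\cal R}$, obtain $\lambda'$ from $\lambda$ by replacing each label of level above $v$ with the first label of level $v$ on which the rows of $S$ take the same values. Such a label exists, because rows outside $C_v$ vanish on all levels from $v$ on. The replacement leaves $x_S$ unchanged. We claim that for $i\notin S$,
\begin{equation}\label{eq:second}
\E\big[{\bf 1}_{\cal R}\,(p_i(\lambda)-p_i(\lambda'))^2\big]\le\zeta+o(1).
\end{equation}

If $i\notin C_v$, the difference is zero. Otherwise take two independent copies $y,y'$ of its row. The square is the mean of $\Delta(y)\Delta(y')$ over these copies, where
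\[
\Delta(y)=G_i(y\circ\lambda,x_S)-G_i(y\circ\lambda',x_S).
\]
Condition on $y_S,y,y'$, and suppose that the rows of $S\cap C_v$ together with $y,y'$ are rich. Expanding $\E_\lambda[\Delta(y)\Delta(y')]$ gives four terms, two of each sign. Each is the mean of the same $\{0,1\}$-valued function of $n$ independent, identically distributed columns. Column $e$ consists of $y_S(\lambda_e)$ and the values of $y$ and $y'$, each taken at $\lambda_e$ or at $\lambda'_e$ according to the term.

The four column distributions differ only through slots of level above $v$. These slots have mass $n_{>v}/n$ and yield columns that vanish on $S\setminus C_v$. By richness, each such column already has mass at least $n_v/(nm)$ from level $v$. By ($*$), the four terms cancel up to $o(1)$. Richness fails with probability at most $\zeta$, and $|\Delta|\le1$. This proves (\ref{eq:second}).

All factors lie in $[0,1]$. So by (\ref{eq:second}) and the Cauchy--Schwarz inequality, replacing $\lambda$ by $\lambda'$ on ${\cal R}$ changes the expression for $\pi(s)$ by at most $N\sqrt\zeta+o(1)$. Given $y_S$, the labels $\lambda'_e$ are independent of each other and of the remaining rows. By ($*$), their joint distribution is within $o(1)$ of the one defining $\pi_v$. Finally, the complement of ${\cal R}$ contributes between $0$ and $\zeta$ to each of $\pi(s)$ and $\pi_v(s)$.
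\end{IEEEproof}

{\bf Step 3}: {\em Many messages are needed.} Let $\tau_v$ be the number of the message at which the $d$-th distinct member of $C_v$ transmits, or $\infty$ if there is none. For $v<R$, let $Y_v$ be the number of these $d$ members that lie in $C_{v+1}$ if $\tau_v\le M$, and let $Y_v=0$ otherwise.

Condition on $C_1,\dots,C_v$. Consider the sequences $s$ of length at most $M$ that end at the first appearance of a $d$-th distinct member of $C_v$. There are at most $2N^M\le N^{Rd}$ of them. None is a prefix of another, so $\sum_s\pi_v(s)\le1$. Each satisfies $\E|S\cap C_{v+1}|=d/8$. By Lemma~\ref{lem:mask} and (\ref{eq:zeta}), for large $z$,
\[
\E Y_v=\E\sum_s\pi(s)|S\cap C_{v+1}|\le\frac d8+\frac d{100}+o(1)\le\frac d7 .
\]
If $\tau_R\le M$, then $\tau_1\ge d$ and $\tau_{v+1}-\tau_v\ge d-Y_v$ for all $v<R$. This forces $\sum_vY_v\ge Rd-M\ge Rd/2$. By Markov's inequality, $\Pr[\tau_R\le M]\le2/7$.

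With probability at least $1-N^d\zeta-o(1)$, every label occurs in some slot, and any $d$ rows of $C_R$ take all combinations of values on level $R$. In that case, any set of systems with fewer than $d$ members in $C_R$ misses an event of level $R$ that another member of $C_R$ observes.

Say that the algorithm {\em succeeds} if every event is observed by a sender of one of its first $M$ messages. We have shown that, for large $z$, it succeeds with probability at most $2/7+1/200+o(1)\le1/3$.

{\bf Step 4}: {\em Planting a cheap solution.} Choose distinct $a,b\in C_R$ uniformly at random, and replace $y_b$ by $1-y_a$. The planted input still has at most $Rm$ observer sets. Two messages, sent by $a$ and $b$ at time $1/(Nn)$, complete all its events with total latency at most $1$. So $\Opt\le3$.

Run the algorithm without $a$ and $b$ for up to $M$ messages. Say that $a$ or $b$ {\em interferes} if it would pre-empt one of these messages or, when there are fewer than $M$, would transmit after all of them. In the unplanted input, interference means that $a$ or $b$ is among the first $M$ senders. Given the chain, the pair is independent of that input, so this has probability at most $2M/|C_R|\le1/12$.

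Given everything except $y_a$ and $y_b$, the rows $1-y_a$ and $y_b$ have the same distribution. So $b$ also interferes in the planted input with probability at most $1/12$. With probability at least $5/6$, the first $M$ senders are therefore the same in both inputs and exclude $a$ and $b$. Every slot is an event in the planted input, so success there then implies success in the unplanted one. Hence the planted success probability is at most $1/3+1/6=1/2$.

An algorithm that does not succeed has infinite latency or sends at least $M+1\ge Rd/2$ messages. Its expected cost is thus at least $Rd/4$, and its ratio at least $Rd/12$. The theorem follows from (\ref{eq:R}).\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:lbc}}

In all three parts, the offline schedule can complete all open events at cost $K$. Fix $0<\epsilon\le1$ and $0<\delta\le X$. Choose $u\in(0,1)$ with $Xu/(1-u)\le\epsilon\delta/2$.

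We build inputs from consecutive {\em phases}. A phase is given by a set $H\subseteq{\cal N}$ of {\em heavy} systems and a length $x\in[\delta,X]$. If it is the $r$-th phase, it lasts $xu^r$ and starts with one event, of weight $u^{-r}$ in $H$ and $\epsilon u^{-r}$ elsewhere. Within this phase we measure time from its start in units of $u^r$, so that the weights are $1$ and $\epsilon$. The {\em phase cost} consists of the messages sent during $[0,x)$ and the latency of this event during $[0,x)$. The {\em price} of the phase is
\[
\beta(H,x)=\min\{K,\ (|H|+2N\epsilon)x\}.
\]

\begin{lemma}\label{lem:phase}
If an algorithm has ratio below $c$, there is a finite sequence of phases after which every next phase $(H,x)$ has expected phase cost at most $c\,\beta(H,x)$.
\end{lemma}
\begin{IEEEproof}
Otherwise we can keep appending phases whose expected cost exceeds $c$ times their price. Later phases do not affect these costs. Prices are bounded away from $0$, so the total price $\Sigma$ tends to infinity.

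Let the offline schedule complete all open events at the start of each phase of price $K$, and once more at the end. The event of any other phase waits at most $x+\epsilon\delta/2$, at rate at most $|H|+N\epsilon\le2N$. Its latency is therefore at most the price of its phase. Hence $\Opt\le\Sigma+K$, while the algorithm pays at least $c\Sigma$ in expectation. This is a contradiction.
\end{IEEEproof}

Suppose that the ratio is below $c$, where $c>1$, and fix the sequence given by the lemma. The following are functions of the random seed. Let $\tau_i$ be the time at which $i$ would first transmit in the next phase if it were heavy, heard nothing and saw no further event. Let ${\cal B}$ be the event that the phase $(\varnothing,X)$ would contain a message. The lemma gives
\begin{equation}\label{eq:B}
\Pr[{\cal B}]\le2cN\epsilon X .
\end{equation}
Put $\tau_H=\min_{i\in H}\tau_i$, with $\tau_\varnothing=\infty$. Outside ${\cal B}$, the phase $(H,x)$ has no message if $\tau_H\ge x$. Otherwise its first message comes from a member of $H$ at time $\tau_H$.

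{\bf Part (a).} Suppose that $c<1+\alpha$, so that $\eta=(c-1)/\alpha<1$. Take $\epsilon=N^{-2}$, $\delta=N^{-1}$ and $X=N^{-1/4}$. Here $o(1)$ refers to $N\to\infty$, uniformly over algorithms. Let systems $1,\dots,n$, where $n=N-1$, be those of cost $\alpha$.

For $i\le n$, let $p_i(x)$ be the probability that ${\cal B}$ fails and $\tau_i<x$. The phase $(\{i\},x)$ gives
\[
\alpha p_i(x)+x\big(1-p_i(x)-\Pr[{\cal B}]\big)\le c(1+2/N)x .
\]
By (\ref{eq:B}), $p_i(x)\le(\eta+o(1))x$ uniformly for $x\in[\delta,X]$.

Now let $H$ contain each $i\le n$ independently with probability $q=N^{-1/2}$. Outside ${\cal B}$, the phase $(H,X)$ costs at least
\[
|H|\min\{\tau_H,X/2\}+\min\{\alpha,|H|X/2\},
\]
because either a heavy system transmits, or the event stays open throughout the second half. Since $|H|X\to\infty$ in probability, the second term contributes $\alpha-o(1)$ in expectation.

For the first term, let $\nu(x)$ be the number of $i\le n$ with $\tau_i<x$, and set $\nu(x)=0$ on ${\cal B}$. For a seed outside ${\cal B}$,
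\[
\E_H\big[|H|\,{\bf 1}\{\tau_H\ge x\}\big]=qn\,\phi(\nu(x)),
\]
where $\phi(k)=(1-k/n)(1-q)^k$ is convex and decreasing on $[0,n]$. By Jensen's inequality, the first term contributes at least
\[
\int_I qn\big(\phi(\E\nu(x))-\Pr[{\cal B}]\big)\,dx
\]
for any interval $I\subseteq[\delta,X/2]$. As $\eta<1$, we can fix $0<v_0<v_1$ with $\int_{v_0}^{v_1}e^{-\eta v}dv>1$. Substitute $x=v/(qn)$ with $v\in[v_0,v_1]$, which is admissible for large $N$. Then $\E\nu(x)\le(\eta+o(1))v/q$, so $\phi(\E\nu(x))\ge e^{-\eta v}-o(1)$. For large $N$ the expected phase cost thus exceeds $1+\alpha>c$, although every price is at most $1$. This contradicts Lemma~\ref{lem:phase}.

{\bf Part (b).} Take $X=c+1$, and let $\epsilon$ and $\delta$ be small. The algorithm is deterministic, so ${\cal B}$ fails by (\ref{eq:B}). Let $\tau=\tau_i$ be the smallest of the times $\tau_1,\dots,\tau_N$. The phase $({\cal N},X)$ costs at most $c$, so $\tau<X$ and $1+N\tau\le c$. The phase $(\{i\},\tau+\delta)$ gives
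\[
1+\tau\le c(1+2N\epsilon)(\tau+\delta).
\]
As $\epsilon,\delta\to0$, it follows that $1\le(c-1)\tau+o(1)\le(c-1)^2/N+o(1)$. Hence $c\ge\sqrt N+1$.

{\bf Part (c).} Take $\delta=X$ and $\epsilon=X^{-2}$. The phase $(\{i\},X)$ has expected cost at most $cK$. So with probability at most $cK/X$, ${\cal B}$ fails and $\tau_i\ge X$. Together with (\ref{eq:B}), this shows that all $\tau_i<X$ with probability at least $1-cN(K+2)/X$. On that event, every system sends or hears a message in the phase $({\cal N},X)$, so the senders dominate ${\cal G}$. This phase has expected cost at most $cK$. Letting $X\to\infty$ gives $\dom\le cK$.\hfill\IEEEQED

\end{document}
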